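\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cond}[1]{\operatorname{cond}\left(#1\right)}
\newcommand{\fl}[1]{\operatorname{fl}\left(#1\right)}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\DC}{\mathtt{DeCasteljau}}

\title{Curbed Condition from Repeated Round-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The polynomials \(b_0[(1 - s) - 2^t s]^n\), with \(t\) an integer,
are ill-conditioned near their root. Hermes showed that on \([0, 1]\) the
de Casteljau algorithm nonetheless obeys a relative error bound that can be
far smaller than their condition number suggests. The setting is binary
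arithmetic with sign-symmetric rounding and no overflow or underflow. We give
a shorter, self-contained proof in the same setting. Relative round-off
depends only on the significand, so all entries in a row of the algorithm
commit the same relative errors. One formula then gives both the form of the
row and its accuracy. The same formula lowers the leading term of the bound by
a factor approaching two near the root.
\end{abstract}

\tableofcontents

\section{Introduction}

The curves of computer aided geometric design are built from polynomials
\(p(s) = \sum_{j = 0}^n b_j B_{j, n}(s)\) in the Bernstein basis, and the
standard way to find a point on one is the de Casteljau algorithm. For
\(s \in [0, 1]\), classical error analysis (\cite{MP99}, with the constant as
in \cite{Her18}) gives
\begin{equation}\label{general-bound}
\frac{\left|p(s) - \DC(p, s)\right|}{\left|p(s)\right|} \leq
  \gamma_{3n} \cond{p, s}.
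\end{equation}
Here \(\cond{p, s}\) is the condition number of evaluation (\cite{FR87}),
\(\mach\) is the unit round-off and \(\gamma_k = k\mach / (1 - k\mach)\) for
\(k\mach < 1\). Results of this kind are surveyed in \cite{DMP23}.

Hermes (\cite{Her18}, Theorem 3.1) found a family for which
\eqref{general-bound} is very pessimistic:
\begin{equation}\label{family}
p(s) = b_0 \left[(1 - s) - 2^t s\right]^n, \qquad t \in \mathbf{Z}.
\end{equation}
On \([0, 1]\) its condition number is \(|\phi|^n\), where
\begin{equation}\label{phi}
\phi = \frac{(1 - s) + 2^t s}{(1 - s) - 2^t s}.
\end{equation}
Yet in binary arithmetic with sign-symmetric rounding, barring overflow and
underflow, the relative error at a floating point number \(s \in [0, 1]\)
other than the root is at most \((1 + |\phi|\gamma_3)^n - 1\). For example,
take \((1 - 5s)^5\) in double precision at a point where
\(|\phi| \approx 10^6\). The general bound is about \(2 \cdot 10^{15}\), and
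Hermes's bound is about \(2 \cdot 10^{-9}\).

The proof in \cite{Her18}, the only earlier one we know, has four stages. It
states scaling identities for floating point sums and products. It uses them to
show that consecutive entries of each computed row have ratio \(-2^t\), which
reduces the algorithm to its first column. It then returns to the recurrence
to analyze the round-off in that column. Finally it multiplies the resulting
factors.

We replace the first three stages by one calculation. We write out the
round-off in a single entry, as an error analysis must do anyway, but keep
track of which number each error comes from. The errors turn out to be
independent of the position in the row, so no separate scaling theorem or
reduction of the algorithm is needed. The earlier proof is already short, and
what we offer is a more direct route to the same mechanism. The persistence of
the ratio \(-2^t\) and the final product estimate are due to Hermes.

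Section~\ref{sec:notation} defines the arithmetic and the algorithm.
Section~\ref{sec:improved-bound} contains the proof, which relies on no cited
result. Section~\ref{sec:implications} sharpens the bound and examines the
hypotheses.

\section{Basic notation and results}\label{sec:notation}

\subsection{Floating Point and Rounding Factors}

Binary arithmetic of precision \(d\) rounds a real number \(x = \pm m 2^e\),
with \(1 \leq m < 2\) and \(e \in \mathbf{Z}\), by rounding its significand
\(m\) to a \(d\)-bit number \(R(m)\):
\[
\fl{x} = \pm R(m) 2^e, \qquad |R(m) - m| \leq \mach, \qquad \fl{0} = 0.
\]
This covers rounding to nearest with either IEEE-754 rule for ties
(\(\mach = 2^{-d}\)) and rounding toward zero
(\(\mach = 2^{1 - d}\)).\footnote{Rounding toward \(\pm\infty\) is not
symmetric in sign. It is also outside the scope of \cite{Her18}, whose scaling
identities fail in those modes.} The exponent is unrestricted, which expresses
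the absence of overflow and underflow, and we assume \(3\mach < 1\). We write
\(\mathbf{F}\) for the set of floating point numbers and
\(\oplus, \ominus, \otimes\) for the exact operations followed by
\(\operatorname{fl}\).

Call \(\rho(x) = R(m) / m\) the \textit{rounding factor} of \(x\), and put
\(\rho(0) = 1\). Since neither the sign nor the exponent enters this
definition, for all real \(x\) and integers \(i\) we have
\begin{equation}\label{rho}
\fl{x} = x \rho(x), \qquad |\rho(x) - 1| \leq \mach, \qquad
  \rho(\pm 2^i x) = \rho(x).
\end{equation}

We need one inequality, obtained by multiplying out the product and bounding
each term:
\begin{equation}\label{product}
\left|\prod_{i = 1}^k (1 + \varepsilon_i) - 1\right| \leq
  (1 + \varepsilon)^k - 1 \qquad
  \text{if all } |\varepsilon_i| \leq \varepsilon.
\end{equation}
In particular, a product of at most three rounding factors differs from \(1\)
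by at most \((1 + \mach)^3 - 1 \leq 3\mach(1 + 3\mach) \leq \gamma_3\).

\subsection{Bernstein Basis and de Casteljau Algorithm}

Let \(B_{j, n}(s) = \binom{n}{j} (1 - s)^{n - j} s^j\) and
\(p = \sum_j b_j B_{j, n}\). For \(s \in [0, 1]\), the condition number is
\(\cond{p, s} = \sum_j |b_j| B_{j, n}(s) / |p(s)|\).

Given \(s\) and the \(b_j\) in \(\mathbf{F}\), the de Casteljau algorithm sets
\(\widehat{r} = 1 \ominus s\) and starts from the row \((b_0, \ldots, b_n)\).
A \textit{sweep} replaces a row \((x_0, \ldots, x_k)\) by the row with entries
\begin{equation}\label{sweep}
x_j' = \left(\widehat{r} \otimes x_j\right) \oplus
  \left(s \otimes x_{j + 1}\right), \qquad 0 \leq j < k.
\end{equation}
The single number left after \(n\) sweeps is \(\DC(p, s)\).

\section{Improved Bound}\label{sec:improved-bound}

Write \(r = 1 - s\), \(c = -2^t\) and \(q = r + cs\). The polynomial
\eqref{family} has the value \(p(s) = b_0 q^n\). By the binomial theorem its
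Bernstein coefficients are \(b_j = c^j b_0\), and these lie in \(\mathbf{F}\)
whenever \(b_0\) does.

\begin{theorem}[\cite{Her18}, Theorem 3.1]\label{thm:main}
Let \(p\) be given by \eqref{family} with \(n \geq 1\) and
\(b_0 \in \mathbf{F}\), and let \(s \in \mathbf{F} \cap [0, 1]\) with
\(p(s) \neq 0\). In the arithmetic of Section~\ref{sec:notation}, with
\(\phi\) as in \eqref{phi},
\begin{equation}\label{main-bound}
\frac{\left|p(s) - \DC(p, s)\right|}{\left|p(s)\right|} \leq
  \left(1 + |\phi| \gamma_3\right)^n - 1.
\end{equation}
\end{theorem}

\begin{proof}
On a row with \(x_{j + 1} = c x_j\), such as the initial one, a sweep gives
\begin{equation}\label{lambda}
x_j' = \lambda x_j, \qquad
  \lambda = \left(r \rho_1 \rho_2 + c s \rho_3\right) \rho_4,
\end{equation}
where \(\rho_1, \ldots, \rho_4\) are the rounding factors of
\[
r, \qquad \widehat{r} x_j, \qquad c s x_j, \qquad
  \left(r \rho_1 \rho_2 + c s \rho_3\right) x_j.
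\]
Changing \(j\) multiplies \(x_j\) by a signed power of two. By \eqref{rho}
this changes neither \(\rho_2\) nor \(\rho_3\), and hence not \(\rho_4\). So
the new row is \(\lambda\) times the old one with its last entry dropped, and
the same applies to the next sweep. Therefore
\(\DC(p, s) = b_0 \lambda_1 \cdots \lambda_n\), where each \(\lambda_k\) has
the form \eqref{lambda} and so satisfies
\[
|\lambda_k - q| \leq \left(|r| + |cs|\right) \gamma_3 = |q| \, |\phi| \gamma_3.
\]
Now apply \eqref{product} to
\(\DC(p, s) / p(s) = \prod_{k = 1}^n (\lambda_k / q)\).
\end{proof}

\section{Implications}\label{sec:implications}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first note
that the two terms in \eqref{lambda} share the factor \(\rho_4\). This allows
\(|\phi|\) to be replaced by \((|\phi| + 1) / 2\), which is never larger since
\(|\phi| \geq 1\), and is about half as large near the root.

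\begin{corollary}\label{cor:half}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}
\frac{\left|p(s) - \DC(p, s)\right|}{\left|p(s)\right|} \leq
  \left(1 + \frac{|\phi| + 1}{2} \gamma_3\right)^n - 1.
\end{equation}
\end{corollary}

\begin{proof}
Put \(w = 2^t s\), \(\alpha = \rho_1 \rho_2 \rho_4 - 1\) and
\(\beta = \rho_3 \rho_4 - 1\). Besides \(|\alpha|, |\beta| \leq \gamma_3\), we
have
\[
|\alpha - \beta| = \rho_4 |\rho_1 \rho_2 - \rho_3| \leq
  (1 + \mach)(3\mach + \mach^2) \leq 3\mach(1 + 3\mach) \leq \gamma_3.
\]
By \eqref{lambda},
\[
\lambda - q = (r - w) \alpha + w (\alpha - \beta)
  = r (\alpha - \beta) - (w - r) \beta.
\]
Using the first expression if \(r \geq w\) and the second otherwise, we get
\(|\lambda - q| \leq \max(r, w) \gamma_3\). Since
\(2 \max(r, w) = r + w + |r - w| = |q| (|\phi| + 1)\), the claim follows from
\eqref{product} as before.
\end{proof}

The usual model of floating point arithmetic (\cite{Hig02}) allows each
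operation an arbitrary relative error of size at most \(\mach\). No proof of
\eqref{main-bound} can use that model alone. Take \(b_0 = 1\), \(n = 2\),
\(t = 0\) and \(s = 31/64\), so that \(r = 33/64\), \(q = 1/32\) and
\(\phi = 32\). Give the product \(\widehat{r} \otimes b_0\) the relative error
\(\mach\) and let every other operation be exact. The output then has relative
error \(\mach r^2 / q^2 = 272.25\,\mach\), whereas for \(\mach = 2^{-53}\) the
right side of \eqref{main-bound} is less than \(193\,\mach\). So some further
property of rounding must enter. The only one we use is the last identity in
\eqref{rho}.

The hypothesis \(s \in [0, 1]\) appears in \cite{Her18} inside the proof
rather than in the statement, and it cannot be dropped. In double precision
take \(b_0 = n = 1\), \(t = 0\) and \(s = -2^{52}\). Then \(\phi = 1 / p(s)\),
so \eqref{main-bound} would bound the absolute error by \(\gamma_3\), but
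\(p(s) = 2^{53} + 1\) is at distance \(1\) from \(\mathbf{F}\). Our proof uses
the hypothesis only to write \(|r| + |cs| = |q| \, |\phi|\). Thus
Theorem~\ref{thm:main} holds for every \(s \in \mathbf{F}\) with
\(p(s) \neq 0\) once \(|\phi|\) is replaced by \((|1 - s| + 2^t |s|) / |q|\).

\section{Acknowledgements}

This note rests on the discovery made in \cite{Her18} and borrows its notation
and the example \((1 - 5s)^5\). That relative round-off is governed by the
significand is a standard fact, and \eqref{product} is a standard tool; see
\cite{Gol91} and \cite{Hig02} for background.

\end{document}
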